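# Profile Bounds for Level Packing and the Exact Ratio of Incremental Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the height of the $k$-th tallest level separately for each $k$ gives lower bounds for two-dimensional level strip packing and level bin packing. We prove that the asymptotic worst-case ratio of both bounds is exactly $161/248$. The main step concerns one-dimensional bin packing. Every list has a single packing, computable in polynomial time, that uses on each prefix at most $248/161$ times the optimal number of bins, up to a lower-order term. This matches the construction of Balogh, Békési and Galambos. Hence no argument based on stopping a fixed list can give a larger asymptotic lower bound for on-line bin packing.

## 1 Introduction

An instance of level packing consists of $n$ rectangular *items* of width $w_j$ and height $h_j$, which cannot be rotated. They must be partitioned into *levels* of total width at most $W$, and a level is as high as its tallest item. There are two versions:

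- in *level strip packing* (2LSP) the sum of the level heights is minimized;
- in *level bin packing* (2LBP) the levels are stacked into the fewest bins of height $H$.

Lodi, Martello and Vigo [11] obtained lower bounds for both by slicing the items vertically. Their relaxation has a solution whose $k$-th tallest level is as low as possible for all $k$ at once. The resulting bounds have absolute worst-case ratios $1/2$ and $1/4$.

Without slicing, no such solution need exist. One can still minimize each level height separately, and we call the resulting sequence the *profile* of the instance. It is the strongest level-by-level estimate, and we ask how closely one packing can follow it. This also measures what is lost when the levels are formed from the order of the heights alone, as in the two-phase method of Chung, Garey and Johnson [6]. When the heights themselves are used, asymptotic approximation schemes are known (see Caprara, Lodi and Monaci [5], Rothvoß [12]).

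After sorting by height, the question becomes one-dimensional. In *incremental bin packing* a list is known in advance, and one packing must be good for every prefix. The classical lower bounds for on-line bin packing stop a fixed list at an unknown point, so they apply to this problem. They rose from $3/2$ (Yao [15]) through $1.536$ (Liang [10]) and $1.54014$ (van Vliet [14]) to $248/161=1.54037\ldots$ (Balogh, Békési and Galambos [3]). The best upper bound known to us is $1.57829$, given by the on-line algorithm of Balogh, Békési, Dósa, Epstein and Levin [1].

We prove that the asymptotic ratio of incremental bin packing is exactly $248/161$, for arbitrary sizes in arbitrary order. The lower bound is that of [3], and our contribution is the upper bound. With an adaptive adversary, the authors of [1] showed in [2] that deterministic on-line algorithms have ratio at least $1.54278$. Thus knowing the list, but not where it stops, is strictly helpful.

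Section 2 states the results, including the inequality on item prices from which they follow. Section 3 contains local estimates, and Section 4 proves the inequality. Section 5 derives the algorithm and the worst-case ratios.

We assume throughout that $W=1$ and $h_1\ge\dots\ge h_n$. We write $\rho=248/161$ and $x^+=\max\{x,0\}$.

## 2 Profile Bounds

Let $N_i$ be the minimum number of unit bins that pack $w_1,\dots,w_i$. Let $H_k=h_i$, where $i$ is the first index with $N_i\ge k$. In any level packing the first $i$ items occupy at least $N_i$ levels, so the $k$-th tallest level has height at least $H_k$. Hence

$$L^s=\sum_k H_k,\qquad L^b=\text{the fewest bins of capacity } H \text{ that pack } H_1,H_2,\dots \tag{1}$$

are lower bounds for 2LSP and 2LBP. They dominate the bounds of [11], where $N_i$ is replaced by $\lceil w_1+\dots+w_i\rceil$.

**Theorem 1** *Every list $w_1,\dots,w_n\in(0,1]$ can be packed in polynomial time so that, for every $i$, its first $i$ items occupy at most*
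$$\rho N_i+O\big(\sqrt{N_i}\,\log^2(N_i+1)\big)$$
*bins. No constant smaller than $\rho$ is possible, even with unlimited time and any error term $o(N_i)$.*

The *asymptotic worst-case ratio* of a bound $L$ is the lower limit of $L/OPT$ as $OPT/h_1\to\infty$ for 2LSP, and as $OPT\to\infty$ for 2LBP.

**Theorem 2** *Both $L^s$ and $L^b$ have asymptotic worst-case ratio $161/248$.*

A *pattern* is a multiset of items of total width at most 1. For a multiset $Q$, expressions such as $w(Q)$ denote sums with multiplicity. Nonnegative *prices* $p_j$ are *valid* if

$$p(Q)\le\max_{j\in Q}h_j\quad\text{for every nonempty pattern }Q. \tag{2}$$

Let $LP(t)$ be the value of the Gilmore–Gomory relaxation [8] for the items taller than $t$, that is, the fractional number of patterns needed to cover them.

**Theorem 3** *All valid prices satisfy*
$$\sum_j p_j\le\rho\int_0^\infty LP(t)\,dt. \tag{3}$$

## 3 Reserves

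Fix valid prices, and put

$$\alpha=\tfrac{161}{248}\approx0.649194,\quad \kappa=1-\alpha,\quad \delta=\alpha-\tfrac12,\quad C=\tfrac{49}{372}\approx0.131720 .$$

Note that $\frac23-\alpha+C=\delta$. The *reserve* of item $j$ is $r_j=w_jh_j-\alpha p_j$. An item is *wide* if $w>\frac12$, *medium* if $\frac13<w\le\frac12$, *small* if $\frac16<w\le\frac13$, and *tiny* otherwise. By (2) we have $h\ge\lfloor1/w\rfloor p$, so only wide items can have a negative reserve.

A *base* for an item is a multiset of items that are not taller than it. If the base has width $1-g$ and price at least $P$, then

$$h\ge P+\lfloor g/w\rfloor\,p. \tag{4}$$

We say that the base has *density* $D$ if its price is at least $D(1-g)$, where $D\ge0$.

**Lemma 1** *Consider an item with data $w,h,p,r$.*

*(i) If $h\ge P+mp$ and $h\ge kp$ for reals $m<k$ with $mw\le\alpha\le kw$, then $r\ge P(kw-\alpha)/(k-m)$.*

*(ii) Let $w\le\frac13$ and $g\le\frac12$, and let (4) hold with $P=D(1-g)$. Then $r+\varepsilon p\ge Dw(\kappa+\varepsilon-w)$ for $0\le\varepsilon\le\alpha-g$.*

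*(iii) If moreover $mw\le g$ for an integer $m\ge2$, then $r\ge Dw\big[\kappa-w+\kappa((m+1)w-g)^+\big]$.*

**Proof** For (i), take the convex combination of the two inequalities in which $p$ has coefficient $\alpha/w$. For (ii), apply (i) with $m=g/w-1$, $k=1/w-1$, and $\alpha-\varepsilon$ in place of $\alpha$.

In (iii) we may assume $(m+1)w>g$. Part (i) with $k=1/w-1$ gives
$$r\ge Dw\Big[\kappa-w+((m+1)w-g)\frac{\kappa-w}{1-(m+1)w}\Big].$$
The last fraction is at least $\kappa$, because $3\kappa>1$. $\square$

**Lemma 2** *Suppose that the items of a multiset $Q$ have a common base of density $D$ and width $1-g$, with $6w(Q)\le g\le\frac17$. Then $r(Q)\ge D(\kappa w(Q)-g^2/48)$.*

**Proof** We use induction on $|Q|$, the empty case being trivial. Let a shortest item of $Q$ have data $w,p,r$, and put $e=(Dw-p)^+$. We claim that
$$r\ge Dw[\kappa-w+(7w-g)/4]+e/2 .$$
If $e=0$, this follows from Lemma 1(iii) with $m=6$. Otherwise put $\mu=\max\{6w,g-w\}\le\frac17$. Then (4) gives
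$$r\ge Dw(1-g)-(\alpha-\mu)p=Dw[\kappa-w+(7w-g)^+]+(\alpha-\mu)e,$$
which proves the claim.

Adding six copies of this item yields a base for the remaining multiset $Q'$, with gap $g'=g-6w$ and density $D-7e$. By induction, and since $w(Q')\le\frac1{42}$,
$$r(Q')\ge D(\kappa w(Q')-g'^2/48)-e/2.$$
Add the two bounds and use $(g^2-g'^2)/48=w(g-3w)/4$. $\square$

The next lemma is the source of the constant $248/161$.

**Lemma 3** *Let $M$ be a medium item of width $\frac13+x\le0.35$ and price at least 1, and put $z=\frac16-x$. Let $Q$ be a multiset of items at least as tall as $M$, with $w(Q)\le z$. Then*
$$r(Q)+\omega\,(z-w(Q))\ge C-1.9x \tag{5}$$
*for $\omega\ge1.228$. If no width in $Q$ exceeds $\frac17$, then $\omega\ge1.06$ suffices.*

**Proof** Two copies of $M$ form a base with $P=2$, $g=2z$ and density $D=1/(\frac13+x)\le3$. Call $\kappa w_i-r_i/D$ the *rebate* of item $i$. By Lemma 1(ii) it is at most $w_i^2$, and it is also at most $\kappa w_i-r_i/3$. If the rebates in $Q$ total $\Gamma$, the left side of (5) is at least $D(\kappa z-\Gamma)$. So (5) holds whenever $\Gamma\le0.01456$.

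Let $j$ be a widest item of $Q$, with data $w,h,p,r$.

*Case $w\le\frac1{10}$.* Here $\Gamma\le\frac1{100}+\frac1{225}<0.01456$.

*Case $\frac1{10}<w\le\frac19$.* If $3w\le g$, Lemma 1(i) gives $r\ge(9w-\alpha)/3$, so $\Gamma\le0.0073+\frac1{225}$. Otherwise $w>\frac19-\frac23x$ and $r\ge2(9w-\alpha)/7$, so $\Gamma\le0.0056+0.338x+\frac1{324}$. Both bounds suffice, as $x\le\frac1{60}$.

*Case $\frac18<w\le\frac17$.* We always have $r\ge2(7w-\alpha)/5$. If $w\le0.129$, five copies of $j$ fit with one of $M$, so $r\ge(7w-\alpha)/2$. Hence
$$r\ge0.1015+2.8\,(w-0.129)^+, \tag{6}$$
and $\Gamma\le0.0115+\frac1{576}<0.01456$.

In the last two cases, call the other items of $Q$ *early* if they are shorter than $j$, and *late* otherwise. Let $p_0$ be the total price of the early items. Then $h\ge2+2p+2p_0$.

*Case $w=\frac19+\Delta\le\frac18$, $\Delta>0$.* Put $e=(\frac13-p)^+$. Using the last inequality, together with $h\ge8p$ when $e=0$, we get
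$$r\ge(8w-\alpha)/3+0.07p_0+0.39e .$$
By Lemma 1(ii), each early item has $r_i+0.07p_i\ge\kappa Dw_i$.

Two copies each of $M$ and $j$ form a base for the late items. Its gap is $g'=2(z-w)<\frac19$, and it has density $D'=(\frac43-e)/(\frac49+x+\Delta)\le3$. Let the widest late item have width $tg'$, where $t\le\frac12$. By Lemma 1(iii), the rebates of the late items relative to $D'$ total at most $\frac5{36}g'^2$ if $t\le\frac13$, and at most
$$\big[t^2-\kappa t(3t-1)+(\tfrac12-t)^2\big]g'^2\le0.163\,g'^2$$
otherwise. Both $D$ and $D'$ are at least $D''=3-9x-6.75\Delta-2.25e$. So the left side of (5) is at least
$$\frac{8w-\alpha}3+0.39e+\kappa D''\Big(\frac1{18}-x-\Delta\Big)-\frac{3\cdot0.163}{81}\ \ge\ 0.1323-1.23x .$$

*Case $w=\frac17+\Delta$, $\Delta>0$.* Put $e=(\frac12-p)^+$. Using $h\ge2+2p+2p_0$ if $e>0$, and $h\ge6p+6p_0$ if $e=0$, we get
$$r\ge(6w-\alpha)/2+\tfrac27p_0+0.31e .$$
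Each early item has $r_i+\frac27p_i\ge1.7w_i$.

Six copies of $j$ form a base for the late items, of density $D'=(\frac12-e)/w$. We have $3.5-24.5\Delta-7e\le D'\le3.5$, and so $\omega\ge\kappa D'$. By Lemma 2, the left side of (5) is at least
$$\frac{6w-\alpha}2+0.31e+D'\Big[\kappa\Big(\frac1{42}-\Delta-x\Big)-\frac1{2352}\Big]\ \ge\ \frac37-\frac\alpha2+\frac\kappa{12}-\frac1{672}-1.228x .$$
The constant on the right equals $C$. $\square$

## 4 Proof of the Price Inequality

We regard $t$ as time, and item $j$ as *alive* while $t<h_j$. For each $t$ we give the living items nonnegative *weights* such that every pattern weighs at most 1. By duality their total weight is at most $LP(t)$. So Theorem 3 follows if the weight of each item $j$ integrates to at least $\alpha p_j$.

The *loss rate* of an item is its width minus its weight. We must therefore show that **the total loss of each item is at most its reserve**.

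The plan is as follows. Wide items are subsidized during certain periods, at the expense of the other items. A fixed loss rate is affordable for all of these except some medium items, called anchors. Anchors are relieved by tiny items, whose reserves are large by Section 3.

### 4.1 The Clock

The *standard loss rate* is
$$\ell(w)=\begin{cases} w/2 & w\le1/12,\\ 0.43\,w & 1/12<w\le1/6,\\ w/2-1/40 & 1/6<w\le1/4,\\ w/2-3/40 & 1/4<w\le1/3,\\ \delta-0.43\,(1/2-w) & 1/3<w\le1/2.\end{cases}$$

For $c=\kappa+u\in(\kappa,\frac12]$, the *subsidy* $b(c)$ and the factor $\tau(c)$ are
$$b(c)=\min\big\{0.033+0.89u,\ \max\{0.048+0.6u,\ u\}\big\},\qquad \tau(c)=u/b(c). \tag{7}$$
Thus $b(c)=u$ for $u\ge0.12$, and
$$b(c)\le\delta-0.713\,(\tfrac12-c). \tag{8}$$

The function $\tau$ is nondecreasing and at most 1, with $\tau(0.373)<0.421$, $\tau(0.4)<0.641$ and $\tau(\frac37)<0.822$. It also satisfies
$$\begin{gathered}(1-c)\,\tau(c)\le0.53,\qquad \tau(c)\max\{0.75c-0.075,\ 0.574c\}\le2c-\alpha,\\ \tau(c)\big[\ell(c)+0.043(c-\tfrac13)\big]\le c-\alpha/2 .\end{gathered} \tag{9}$$
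After multiplication by $b(c)$, these are inequalities of degree at most two in $u$ on each of the three linear pieces of $b$.

For a wide item put $c_i=1-w_i$ and $B_i=h_i-p_i\ge0$. The *clock* is
$$\Theta(t)=\max\Big\{0,\ \max_{i\text{ wide},\ c_i>\kappa}\big[\tau(c_i)p_i-3B_i-(h_i-t)^+\big]\Big\}.$$
It starts at 0 and has slopes 0 and 1. A time is *active* if the slope is 1. The *reading* of item $j$ is $X_j=\Theta(h_j)$, the amount of active time during its life.

Let $X>0$ be a reading, first attained at time $t_X$, and choose a wide item attaining the maximum at $t_X$. Denote its values $c_i,B_i$ by $c,B$, and put
$$a=t_X-B,\qquad A=X+3B .$$
The symbols $c,B,a,A$ always refer to the reading under discussion.

The chosen item has height at least $t_X$. If it is taller than $t_X$, then every item of reading $X$ has height $t_X$. The definition of $\Theta$ and (2) therefore give
$$A\le\tau(c)\,a,\qquad h_j\ge a+p(Q), \tag{10}$$
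whenever $X_j=X$, $w(Q)\le c$, and no item of $Q$ is taller than $j$. Items of smaller reading are shorter than the chosen item, so
$$p(Q)\le B\quad\text{if } w(Q)\le c \text{ and all readings in } Q \text{ are below } X. \tag{11}$$

**Lemma 4** *Consider an item of reading $X>0$. If it is small or tiny, then $r\ge\ell(w)A$. If it is tiny, then also $r\ge\kappa wa$. If it is medium and $w>c$, then $r\ge[\ell(w)+0.043(w-\frac13)]A$.*

**Proof** A medium item has $r\ge(w-\alpha/2)h$ and $h\ge a$, so the last claim follows from (9).

For the others put $k=\lfloor1/w\rfloor$ and $m=\lfloor c/w\rfloor$. By (10) and Lemma 1(i),
$$\frac ra\ge\frac{kw-\alpha}{k-m}\ge w\,\frac{\kappa k-\alpha}{k-m}.$$
A tiny item has $m\ge2$, which gives $r\ge\kappa wa$. It remains to show $r/a\ge\tau(c)\ell(w)$, where $c<(m+1)w$.

- For $k\ge9$, Lemma 1(ii) and (9) give $r/a\ge\tau(c)\,w(\kappa-w)/0.53$, which suffices.
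- For $k=6,7,8$ and $m\ge3$, we have $r/a\ge0.431w$.
- For $k=7,8$ and $m=2$, we have $r/a\ge0.359w$ and $\tau(c)<0.822$.
- For $(k,m)=(6,2)$ and $(4,1)$, use the second inequality of (9) at the point $(m+1)w$.
- For $(k,m)=(5,2),(4,2),(3,1)$, we have $(kw-\alpha)/(k-m)\ge\ell(w)$.
- For $(k,m)=(5,1)$, this quotient is at least $0.641\,\ell(w)$, and $c<0.4$. $\square$

### 4.2 Anchors and Windows

A medium item $M$ of width $w=\frac13+x$ and reading $X>0$ is an *anchor* if
$$r<\ell(w)X+0.043\,xA. \tag{12}$$
For an anchor put $z=\frac12-w$ and $\pi=\min\{1,p/A\}$. Its *partners* are the items of width at most $z$. Let $\eta$ be the largest price of a multiset of width at most $2z$ whose items are not taller than $M$.

A tiny item $j$ of positive reading is *dense* if $d_j=p_j/w_j\ge\frac78X_j$, and *sparse* otherwise. If $j$ is a partner of $M$, then $\lfloor2z/w_j\rfloor\ge2$ copies of $j$ have price at least $\frac43zd_j$.

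**Lemma 5** *Every anchor $M$ has the following properties.*

*(i) Its width is at most $c$, and for $0\le q\le\alpha-w$,*
$$r\ge(2w-\alpha+q-q\pi)A+(\alpha-w-q)\,\eta. \tag{13}$$

*(ii) $w<0.373$, $p>0.809A$, $h>1.809A$ and $\eta<0.191A$.*

*(iii) Every partner $j$ at least as tall as $M$ has $r_j\ge0.713\,p\,w_j$.*

*(iv) Every dense partner of reading $X$ is taller than $M$.*

**Proof** (i) Lemma 4 gives $w\le c$, so $h\ge A+p$ by (10). Also $h\ge2p+\eta$. Use the first inequality if $p\le A-\eta$, and the second otherwise.

(ii) By (12), $r<(0.07753+0.473x)A$. Compare this with (13) for $q=0$, and with $r\ge wA-(\alpha-w)p$.

(iii) Two copies of $M$ form a base of density $p/w$ and gap $2z$. Lemma 1(iii) gives
$$\frac{r_j}{p\,w_j}\ge\frac{\kappa-2z/3}{w}=\frac23+\frac{2/3-\alpha}{w}\ge0.713 .$$

(iv) Otherwise $\eta\ge\frac76zX$. Then (13) with $q=0$ gives $r\ge(0.0788+1.39x)X+0.043xA$, contradicting (12). $\square$

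Suppose that reading $X$ has anchors, and let $M_0$ be a narrowest one, with data $w_0,h_0,p_0$. We call $X$ *critical* if $w_0\le0.35$ and $p_0\le1.25A$. In that case (10) and (12) give
$$a\le h_0-p_0\le1.185A+0.233X<1.42A. \tag{14}$$
Hence $\tau(c)>0.7$ and $t_X=a+B<1.52A$. So no time in $(1.52A,\,1.809A)$ is active.

For a critical $X$, let $M^*$ maximize $\pi$ among its anchors of width at most $0.35$, and let $\pi^*$ be the maximum. A *trigger* is a dense item of reading $X$ with width $\frac17+\Delta\le0.146$, $\Delta>0$, and reserve below $(0.1084+\Delta)\pi^*A$. Put
$$\beta_2=(1.185\pi^*-1)^+,\qquad \beta_6=\begin{cases}0.043\,\pi^*&\text{if there is a trigger,}\\0&\text{otherwise.}\end{cases}$$
For noncritical readings, $\beta_2=\beta_6=0$.

The *window* of a critical reading $X$ starts at time $1.57A$ and has length $(\beta_2+\beta_6)X\le0.228X$. It contains no active time, and it ends while all anchors of reading $X$ are alive. In the window we use the weights $f_2$ for a time $\beta_2X$, and then $f_6$ for a time $\beta_6X$, where
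$$f_2(w)=\begin{cases}0&w\le1/3,\\ 1/2&w_0\le w\le1-w_0,\\ w&\text{otherwise,}\end{cases}\qquad f_6(w)=\frac{\lceil7w\rceil-1}6 .$$
Both give every pattern weight at most 1. They are variants of standard dual feasible functions (see Fekete and Schepers [7]).

By (11) and Lemma 5(ii), for any reading $X>0$,
$$\text{an anchor of width at most } c \text{ and reading } X'<X \text{ has } X'\le A(X')\le1.24B. \tag{15}$$
Since $0.35<\kappa<c$, this applies to every earlier critical reading. So $A$ grows by a factor at least $2.41$ between successive critical readings, and any sum of such values is at most $1.71$ times its last term. In particular,
$$\sum_{X'<X,\ X'\text{ critical}}X'\le2.13B, \tag{16}$$
and the windows of these readings have total length at most $0.49B$.

Let $v_jX_j$ be the loss of item $j$ in the window of its own reading, with $v_j=0$ if there is none.

**Lemma 6** *If $X$ is critical and has a trigger, then every dense item of reading $X$ and width $w\le\frac18$ has $r\ge3.41\,\pi^*A\,w(\kappa-w)$.*

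**Proof** Scale so that $\pi^*A=1$. By Lemma 5(iv), both the item and the trigger are taller than $M^*$. Let the trigger have data $w',h',p',r'$, and put $e=(\frac12-p')^+$.

From $h'\ge\max\{2+2p',6p'\}$ we get $r'\ge0.10397+3\Delta+0.357e$. Hence $2\Delta+0.357e<0.00443$. So six copies of the trigger have density $3.41$ and leave a gap $g>0.129$. If the item is at least as tall as the trigger, Lemma 1(ii) applies.

Otherwise $h'\ge6p'+Y$, where $Y=\lfloor g/w\rfloor p\ge gp/(2w)$. Combining this with $h'\ge2+2p'$ gives
$$r'\ge(6w'-\alpha)/2+(\alpha-2w')Y/4 .$$
Thus $Y<0.05$ and $p/w<0.78$. As $h>1.809$, we obtain $r\ge1.3w$. $\square$

**Lemma 7** *Every small or dense item of reading $X>0$ has $r/A-v\ge\ell(w)$. If $X$ is critical and the item is dense with $w\le0.15$, then $r/A-v\ge(0.713\pi^*-\beta_2)w$.*

**Proof** If the item does not meet a window of reading $X$, the first claim is Lemma 4. The items in the second claim are taller than $M^*$ by Lemma 5(iv). So assume that $X$ is critical and $h>1.57A$. We have $v\le\beta_2w+\beta_6(w-f_6(w))^+$.

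If $w>0.3$, then $f_6(w)\ge w$ and $r/A\ge1.57(w-\alpha/3)\ge\ell(w)+0.185w$.

If $w\le0.3$ and the item is shorter than $M^*$, then $w>0.15$ and $p<0.191A$ by Lemma 5. So $r/A\ge1.57w-0.124\ge\ell(w)+0.228w$.

In the remaining case $r\ge\pi^*A\,R(w)$, with $R$ given by the table. Here "base $2$" means that Lemma 1(i) is used with two copies of $M^*$, and "base $1$" with one copy.

| width | $R(w)$ | reason |
|---|---|---|
| $(0,1/8]$ | $0.77w$ with a trigger, $0.713w$ without | Lemmas 6 and 5(iii) |
| $(1/8,1/7]$ | $0.78w$ | (6) |
| $(1/7,0.15]$ | $0.713w$ | Lemma 5(iii) |
| $(0.15,1/6]$ | $2(6w-\alpha)/5$ | base 2 |
| $(1/6,1/5]$ | $(5w-\alpha)/2$ | base 2 |
| $(1/5,0.216]$ | $4w-\alpha$ | base 1 |
| $(0.216,1/4]$ | $2(4w-\alpha)/3$ | base 2 |
| $(1/4,0.3]$ | $3w-\alpha$ | base 2 |

Put $R'=R-(\beta_6/\pi^*)(w-f_6(w))^+$. In the first three rows $R'\ge0.713w$, which proves the second claim. In all rows $R'\ge\ell(w)+0.185w$. Hence
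$$r/A-v\ge\pi^*\ell(w)+(0.185\pi^*-\beta_2)w\ge\ell(w),$$
because $0.185\pi^*-\beta_2\ge(1-\pi^*)/2$ and $\ell(w)\le w/2$. $\square$

### 4.3 The Weights

A time is *free* if it is neither active nor in a window. At free times every weight equals the width. The windows were described above. An active time $t$ is identified with its clock value $\theta=\Theta(t)$, and the loss rates at that time are as follows.

- A wide item $i$ has rate $-b(c_i)$ if $c_i>\kappa$, and rate 0 otherwise.
- A small item has rate $\ell(w)$.
- Let $j$ be dense, and let $\theta_1$ be the largest reading below $X_j$ of an anchor of width at most $c$. The rate of $j$ is $w_j$ for $\theta<\theta_1$, and $\psi_j=\min\{w_j,\ r_j/A-v_j\}$ afterwards.
- Let $j$ be sparse, let $F_j$ be the free time in its life, and let $\theta_0$ be the largest reading of an anchor not taller than $j$. The rate of $j$ is $\ell(w_j)$ on the interval $I_j=\big(\theta_0,\ \theta_0+2(\alpha d_j-F_j)^+\big)$, and $w_j$ elsewhere.
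- A medium item has the least nonnegative rate that gives weight at most 1 to every pattern formed by it, a wide item with $c_i>\kappa$, and tiny items.

If the anchor in question does not exist, $\theta_1$ or $\theta_0$ is 0.

**Lemma 8** *At every active time, each pattern of living items weighs at most 1, and each medium item has rate at most $\ell(w)$.*

**Proof** By Lemma 7, small and tiny items have rate at least $\ell(w)$. Only patterns with a wide item $i$ having $c_i>\kappa$ need attention.

If such a pattern contains a medium item of width $w$, its other items are tiny, and it is covered by the definition. By (8), the medium rate is at most $\max_i\,[\,b(c_i)-0.43(c_i-w)\,]^+\le\ell(w)$.

Otherwise the remaining items form a multiset $Q$ of width below $\frac12$. The definition of $\ell$ gives $\sum_Q(w/2-\ell(w))\le0.1$. So their rates and the unused width total at least $c_i/2-0.1$, which is at least $b(c_i)$ by (8). $\square$

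**Lemma 9** *For a sparse item, $I_j\subseteq(0,\,0.84d_j)\subseteq(0,X_j)$.*

**Proof** If $h_j\ge1.57A$, then (16) gives $F_j\ge1.57A-X_j-0.49B\ge0.57X_j>\alpha d_j$. So $I_j$ is empty.

Otherwise $j$ meets only windows of smaller readings, and $\theta_0<X_j$. Apply (10) to $\lfloor c/w_j\rfloor$ copies of $j$, whose width exceeds $2c/3$. This gives
$$F_j\ge a-X_j+0.233d_j-0.49B .$$
If the anchor defining $\theta_0$ has width at most $c$, or does not exist, then $\theta_0\le1.24B$ and $a-X_j\ge3B$. Otherwise $c<0.373$, so $a\ge A/0.421$. In both cases $F_j\ge0.233d_j+\theta_0/2$. Hence a nonempty $I_j$ ends by $2(\alpha-0.233)d_j<0.84d_j$. $\square$

### 4.4 The Total Losses

**Lemma 10** *An item that is not an anchor loses at most its reserve.*

**Proof** Items of reading 0 that are not wide lose nothing.

*Sparse items.* The weight is $w_j$ at free times and at least $w_j/2$ on $I_j$. By Lemma 9 it integrates to at least $\alpha d_jw_j=\alpha p_j$.

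*Small items.* By (16) the loss is at most $(\ell(w)+v)X+0.49Bw$. Lemmas 4 and 7 give $r\ge(\ell(w)+v)X+3B\ell(w)$, and $\ell(w)\ge w/5$.

*Dense items.* By Lemmas 4 and 7, both $\psi$ and $\psi+v$ are at least $0.43w$. By (15) and (16), the loss is at most
$$(\psi+v)X+(0.57\cdot1.24+0.49)Bw\le(\psi+v)(X+3B)\le r .$$

*Medium items.* These lose nothing under $f_2$, and lose at rate at most $x=w-\frac13$ under $f_6$. By (16), $f_6$ is used for a time at most $0.043A$ during their life. So the loss is at most $\ell(w)X+0.043xA\le r$.

*Wide items.* Suppose that item $i$ meets the window of a critical reading with $w_0\le c_i$. Then $h_i>1.57A$ and $p_i+p_0\le\max\{h_i,h_0\}$. By (14) and Lemma 5(ii), $B_i\ge0.15A$.

In such a window the rate of $i$ is at most $\zeta=w_i-\frac12$. All such windows together therefore cost it at most
$$0.228\cdot1.71\,\zeta B_i/0.15\le3\zeta B_i .$$

If $c_i>\kappa$, there are no other windows. Since $X_i\ge\tau(c_i)p_i-3B_i$, the total loss is at most $-(c_i-\kappa)p_i+3(b(c_i)+\zeta)B_i$. By (8) this is at most $w_iB_i-(c_i-\kappa)p_i=r_i$.

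If $c_i\le\kappa$, the weight of $i$ is at least $\alpha$ at all other times, and $r_i=(w_i-\alpha)h_i+\alpha B_i$. This suffices, because $\zeta<\frac16$ whenever $w_0\le c_i$. $\square$

**Lemma 11** *An anchor loses at most its reserve.*

**Proof** Let $M$ be an anchor of reading $X$. Over the partners $j$ that are not taller than $M$, let $\sigma$ be the largest of the values $0.84d_j$ for sparse $j$ and $X_j$ for dense $j$, with $\sigma=0$ if there are none.

In the sparse case $\sigma z\le0.63\eta$. In the dense case $X_j<X$ by Lemma 5(iv), so (11) applies to the copies of $j$. Thus
$$\sigma z\le\max\big\{0.63\,\eta,\ \tfrac67\min\{\eta,B\}\big\}. \tag{17}$$

Consider an active time $\theta\in(\sigma,X)$. By Lemma 9 and the choice of $\theta_0$ and $\theta_1$, every living partner $j$ has rate $w_j$, with two exceptions:

(a) $j$ is dense, taller than $M$ and of reading $X$, and has rate $r_j/A-v_j$;

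(b) $j$ is dense and of larger reading, and $w>c(X_j)$.

In case (b), $w>0.35$ and $\tau(c(X_j))<0.421$. So $X_j$ is not critical, and Lemma 4 gives $\psi_j\ge\kappa w_j/0.421>0.713w_j$.

We now bound the rate of $M$ on $(\sigma,X)$ by $\mu+\beta_2z$, where $\mu$ depends on the case. Unused width in a pattern counts as a loss at the full rate.

*Case 1: $w>0.35$.* By Lemma 5(iii), partners have rate at least $(0.713\pi-\beta_2-0.043)w_j$. By (8) we may take $\mu=\delta-q\pi+0.043z$, where $q=0.713z$.

*Case 2: $w\le0.35$ and $X$ is not critical.* Then $p_0>1.25A$. Lemma 5(iii) and (iv), applied to $M_0$, show that partners have rate at least $0.89w_j$. By (7) we may take $\mu=\frac23-\alpha+0.89x$. Put $q=0$.

*Case 3: $w\le0.35$ and $X$ is critical.* We show that $\mu=\delta-q\pi$ works, where $q=C-1.9x$.

By Lemmas 5(iii) and 7, partners have rate at least $(0.713\pi-\beta_2)w_j$. (For $w_j>\frac17$ note that $v_j\le\beta_2w_j$.) Since $\beta_2\ge(1.185\pi-1)^+$, this suffices for a wide item with $c_i=\kappa+u$, provided that
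$$b(c_i)\le\delta-\pi\big[C-0.713(c_i-\tfrac13)\big]+(1.185\pi-1)^+(\tfrac12-c_i).$$
The right side is smallest at $\pi=1/1.185$ or $\pi=1$. There it exceeds $0.0485+0.6u$ and $0.0575+0.528u$, respectively. This settles $u\le0.12$.

For $u>0.12$ we have $b(c_i)=u$. It is then enough to prove
$$S:=\sum_{j\in Q}(r_j/A-v_j)+z-w(Q)\ \ge\ q\pi-\beta_2z \tag{18}$$
for every multiset $Q$ of items of type (a) with $w(Q)\le z$. Put $\omega=1+\beta_2+\beta_6$ and $E=r(Q)/A+\omega(z-w(Q))$. Then
$$S+\beta_2z\ge\begin{cases}E&\text{if $Q$ has an item wider than } 1/7,\\ E-\beta_6/6&\text{otherwise.}\end{cases}$$

There are four possibilities. In the first two, Lemma 3 is applied with prices and heights divided by $\pi A$.

- *No trigger, and no item wider than $\frac17$.* Since $\omega\ge1.185\pi$, Lemma 3 gives $E\ge q\pi$.
- *A trigger, and an item wider than $\frac17$.* Since $\omega\ge1.228\pi$, Lemma 3 gives $E\ge q\pi$.
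- *No trigger, and an item of width $\frac17+\Delta$.* This item has reserve at least $(0.1084+\Delta)\pi A$. For width at most $0.146$ this holds because it is not a trigger, and for larger widths by Lemma 1(i). By Lemma 1(ii), the other items and the unused width contribute at least $3(\kappa-\frac1{42})(1-3x)\pi$ per unit of width. So $E\ge(0.13175-1.06x)\pi\ge q\pi$.
- *A trigger, and no item wider than $\frac17$.* If all widths are at most $\frac18$, Lemma 6 gives $E\ge3.41\pi^*(\kappa z-\frac1{64}-\frac1{576})$. Otherwise (6), applied with $M^*$, and Lemma 6 give $E\ge(0.141-1.05x)\pi^*$. In both cases $E\ge(0.14-1.2x)\pi^*\ge q\pi+\beta_6/6$.

This proves (18).

In all three cases, (13) yields
$$r\ge\mu A+0.043xA+(\alpha-w-q)\eta .$$
In Case 1 this uses $2w-\alpha+0.713z\ge\delta+0.043/6$, which holds for $w\ge0.35$.

The anchor gains $\beta_2zX$ under $f_2$ in its own window, and loses at most $0.043xA$ under $f_6$. Before $\sigma$ its rate is at most $\ell(w)$. So its total loss is at most
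$$\mu X+0.043xA+K\sigma z,$$
for any $K\ge0$ with $\ell(w)-\mu-\beta_2z\le Kz$. It remains to check that
$$K\sigma z\le(\alpha-w-q)\eta+3\mu B .$$

In Cases 1 and 3 we can take $K=0.24$, while $\alpha-w-q\ge0.184$ and $\mu\ge0.0174$. In Case 2 we can take $K=0.401$, while $\alpha-w\ge0.299$ and $\mu\ge0.0174$. In each case the inequality follows from (17). $\square$

All weights are nonnegative and piecewise constant in time. Lemmas 8, 10 and 11 therefore prove Theorem 3.

## 5 Worst-Case Behavior

### 5.1 Upper Bounds

We use the theorem of Karmarkar and Karp [9]: an instance with Gilmore–Gomory value $V$ can be packed in polynomial time into $V+O(\log^2(V+2))$ bins. We also use their ellipsoid method with approximate knapsack pricing, which solves the pattern programs below to any inverse-polynomial accuracy.

**Proof of the upper bound in Theorem 1** Compute nondecreasing numbers $V_i$ such that $V_i$ exceeds the Gilmore–Gomory value of the first $i$ items by an amount in $[0,1]$. Put item $i$ in *stage* $k$ if $(k-1)^2<V_i\le k^2$.

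For each $k$, introduce a variable $x_{kQ}\ge0$ for every pattern $Q$ whose items have stage at least $k$. We claim that all items can be fractionally covered subject to
$$\sum_{k'\le k}\sum_Qx_{k'Q}\le\rho k^2\quad\text{for all }k. \tag{19}$$

Otherwise Farkas' lemma gives $p_j\ge0$ and $\lambda_k\ge0$ with $\sum_jp_j>\rho\sum_k\lambda_kk^2$, such that $p(Q)\le\sum_{k'\ge k}\lambda_{k'}$ for every variable $x_{kQ}$. Give the items of stage $k$ the height $\sum_{k'\ge k}\lambda_{k'}$. The prices are then valid, and $\int LP(t)\,dt\le\sum_k\lambda_kk^2$. This contradicts Theorem 3.

Compute a cover satisfying (19) within a factor $1+1/n$. It assigns each item fractionally to stages no later than its own. We round this assignment as Shmoys and Tardos [13] do. In each stage, sort the assigned fractions by decreasing width and cut them into slots of unit mass. The fractional matching of items to slots yields an integral one.

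An item matched to a slot is no wider than any item in the preceding slot. So the items sent to stage $k$ have Gilmore–Gomory value at most $1+\sum_Qx_{kQ}$. Pack each stage separately by [9].

A prefix ending in stage $k$ uses only bins of stages $1,\dots,k$. Their number is at most $\rho k^2+O(k\log^2(k+1))$, and $(k-1)^2<N_i+1$. $\square$

**Proof of the guarantee in Theorem 2** Apply Theorem 1 to the widths in order of height, and use the bins as levels. Let $g$ be a nondecreasing function with values in $[0,1]$, and put $G=\sum_kg(H_k)$. Summation by parts and Jensen's inequality give
$$\sum_{\text{levels}}g(\text{height})\le\rho G+O(G^{2/3}). \tag{20}$$
For 2LSP take $g(t)=t/h_1$. The strip then has height at most $\rho L^s+O\big(h_1^{1/3}(L^s)^{2/3}\big)$.

For 2LBP we use duality, as in Caprara [4]. Take an optimal dual solution of the Gilmore–Gomory relaxation for stacking our levels. Let $g(t)$ be the largest dual value of a level of height at most $t$, or 0 if there is none. Heights that sum to at most $H$ have total $g$-value at most 1, so $G\le L^b$. By (20) and [9], the levels fit into $\rho L^b+O\big((L^b)^{2/3}\big)$ bins.

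Both asymptotic ratios are thus at least $161/248$. $\square$

The levels used here depend only on the widths and the order of the heights. The same levels serve the strip and every bin height $H$.

### 5.2 Tightness

For completeness we restate the construction of [3] in terms of prices. Fix $K$, and take a sufficiently small $\varepsilon>0$ and a multiple $N$ of $6\cdot7^K$. Use $N$ items of each of the following types.

| width | height | price |
|---|---|---|
| $7^{-k}+\varepsilon\quad(k=K,\dots,1)$ | $\frac72(1-7^{-k})$ | $\frac72\,7^{-k}$ |
| $1/3+\varepsilon$ | $2$ | $1$ |
| $1/2+\varepsilon$ | $1$ | $1$ |

These prices are valid. This is clear for patterns containing only the last two types. In any other pattern, replace each item of these two types by two items of width $\frac17+\varepsilon$, which preserves the price. If the tallest type has index $k$, the widths without $\varepsilon$ then sum to at most $1-7^{-k}$.

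Hence every level packing has total height at least $\sum_jp_j$. As $K\to\infty$, $\sum_jp_j/N\to\frac{31}{12}$.

The prefix ending with index $k$ fits into $N/(6\cdot7^{k-1})$ bins. The last two prefixes fit into $N/2$ and $N$ bins. Therefore
$$\frac{L^s}N\le1+\frac12+\frac16+\sum_{k\ge2}\frac{21\cdot7^{-k}}{6\cdot7^{k-1}}=\frac{161}{96},$$
and $\frac{31}{12}\big/\frac{161}{96}=\frac{248}{161}$. This proves tightness for 2LSP.

For 2LBP we have $OPT\ge\sum_jp_j/H$ and $L^b\le L^s/(H-\frac72)+1$. So tightness follows by letting $N$, and then $H$ and $K$, tend to infinity.

Finally, the total height of a packing is a nonnegative combination of the numbers of bins used by these $K+2$ prefixes, and $L^s$ is the same combination of their optima. So, for any $\rho'<\rho$ and sufficiently large $K$, every packing uses more than $\rho'$ times the optimum on one of these prefixes. All these optima tend to infinity with $N$. This completes the proofs of Theorems 1 and 2.
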